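# Generalized Fisher Information and the Minimax Rate for Irregularly Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the score operator reveals about a parameter whose Fisher information is zero. The models considered are smooth in a finite-dimensional parameter and affine in a nuisance parameter, which ranges over an arbitrary convex set and need not be identified. A generalized Fisher information assigns to the parameter a degree of irregularity $\rho_0\ge1$. If $\rho_0<2$, the parameter is locally identified and the exponent of its minimax rate is $1/(2\rho_0)$. For a scalar parameter the information then gives the minimax risk up to absolute constants. For a vector parameter an additional logarithmic factor is sufficient and can be unavoidable. If $\rho_0\ge2$, identification can fail, and the possible exponents are exactly those in $[0,\rho_0/(6\rho_0-4)]$. In a single-spell hitting-time model with nonparametric heterogeneity, the degree of irregularity is shown to be the reciprocal of a harmonic measure.

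**Keywords:** Irregular Identification; Fisher Information; Minimax Rates; Unobserved Heterogeneity.

**JEL classification:** C13; C14; C41

## 1. Introduction

Models with unobserved heterogeneity often contain a structural parameter that is identified although its Fisher information is zero. The shape parameter in the mixed Weibull model of Heckman and Singer (1984) is a well-known case (Hahn 1994). Zero information excludes regular root-$n$ estimation (Chamberlain 1986), but it does not say what can be achieved instead. Escanciano (2016) proposed to fill this gap with a generalized Fisher information, which compares the size of a score with a power $\rho\ge1$ of the change in the parameter. He related its positivity to identification, and its vanishing to the impossibility of the rate $n^{-1/(2\rho)}$. He left open whether positive generalized information delivers that rate.

I answer this question for models that are nonlinear in a parameter $\theta\in\mathbb R^p$ and affine in a nuisance parameter $\eta$. The class contains semiparametric mixtures, such as smooth panel and duration models with nonparametric heterogeneity. No compactness, entropy or identification condition is placed on $\eta$.

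There are two obstacles. First, information is a linear notion, whereas a poorly identified $\eta$ can move by a fixed amount without being detected. The interaction between $\theta$ and $\eta$ is then as large as the score for $\theta$ itself. Second, the model is not convex, so the existing theory on attaining two-point lower bounds does not apply. In general nonconvex models even positive classical information guarantees no polynomial rate (Ritov and Bickel 1990).

Let $\rho_0$ be the infimum of the powers at which the generalized information is positive, and let $r_0$ be the exponent of the best uniform rate. Both are defined in Section 3. The results are as follows.

| Case | Local identification | Minimax risk |
|---|---|---|
| $\rho_0<2$, $p=1$ | Holds | $r_0=1/(2\rho_0)$; information gives the risk up to absolute constants |
| $\rho_0<2$, $p\ge2$ | Holds | $r_0=1/(2\rho_0)$; a logarithmic loss can be unavoidable |
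| $\rho_0\ge2$ | Can fail | $r_0$ can be any number in $[0,\rho_0/(6\rho_0-4)]$, and no other |

Thus the degree of irregularity determines the rate exponent precisely when the rate it predicts is faster than $n^{-1/4}$. For scalar $\theta$ the generalized information is also an efficiency bound: under regularity conditions it gives the exact exponent of the minimax error probability.

The positive results rest on two observations. If the model is linearized at the midpoint of two parameter values, the interaction term cancels, however far apart the nuisance parameters are. And if $\theta$ is scalar, a test that separates two of its values for every $\eta$ remains valid on either side of them. The second observation fails in the plane, and this failure causes the logarithm.

I apply the theory to a Brownian hitting-time model with one spell per individual, a common drift and heterogeneous thresholds. The degree of irregularity of the drift is the reciprocal of the probability that a planar Brownian motion reaches a hyperbola before a line.

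Section 2 reviews related work, and Section 3 gives the setting. Section 4 treats identification and Section 5 attainable rates. Section 6 describes all possible pairs $(\rho_0,r_0)$. Section 7 studies the duration model and Section 8 concludes. Proofs are in the Appendix.

## 2. Literature Review

Rothenberg (1971) connects local identification with the information matrix, and van der Vaart (1991) characterizes positive semiparametric information. Pérez-Izquierdo (2026) extends that characterization to normed parameter spaces. Chen, Chernozhukov, Lee and Newey (2014) give local identification conditions for nonlinear models and treat the regular semiparametric case. The starting point here is Escanciano (2016); see also Escanciano (2023). Theorem 5.1 of the former covers irregular identification in nonlinear models under a remainder condition, its Assumption 2. For $\rho>1$ that condition forces $\partial f_{\theta,\eta}/\partial\theta$ at $\theta_0$ to be locally independent of $\eta$, which excludes typical mixtures. I do not impose it.

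For linear functionals on convex models, the Hellinger modulus of continuity gives the minimax rate (Donoho and Liu 1991; Juditsky and Nemirovski 2009; Polyanskiy and Wu 2019). For finite unions of convex sets it does so up to a logarithm of the number of sets (Cai and Low 2004; Juditsky and Nemirovski 2018). The models below are unions of a continuum of convex sets. Discretizing them yields a bound with a logarithm, stated in terms of the nonlinear model (Lemma 9.3). The new results replace that modulus by one computed from the score operator, remove the logarithm for scalar $\theta$, and establish the limits of both steps. Sharp rates were previously obtained in particular models, such as the Weibull mixture (Ishwaran 1996). Yang and Wu (2026) obtain exact risks in nonconvex models with a scalar unidentified coordinate, given suitable statistics.

Several tools are borrowed. Tests between convex sets are due to Le Cam (1973) and Birgé (1984), and combining them across scales follows Donoho and Liu (1991). The mixture lower bound behind Theorem 5.3 is of the kind used by Cai and Low (2004). The exact midpoint identity for quadratic maps is familiar from the usual proof of Wang's (1980) theorem on the Jacobian problem. The role of $n^{-1/6}$ as a uniform lower bound has a precedent in finite mixtures (Heinrich and Kahn 2018). Polyanskiy and Wu (2019) use complex analysis to compute moduli of continuity.

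## 3. Setting and Examples

The observations $Z_1,\dots,Z_n$ are iid with density $f_\lambda$ with respect to a $\sigma$-finite measure $\mu$, where $\lambda=(\theta,\eta)\in\Theta\times H$. Here $\Theta\subset\mathbb R^p$ is a closed ball centered at $\theta_0$, and $H$ is a convex subset of a real vector space.

**Assumption 1**: (i) $f_{\theta,\eta}(z)$ is affine in $\eta$; (ii) for each $\eta$ and $z$ it is three times continuously differentiable in $\theta$, and is either positive on $\Theta$ or zero on $\Theta$; (iii) for some $0<L<\infty$ and all $\lambda$,
$$\mathbb E_\lambda\left|D_\theta^jf_\lambda/f_\lambda\right|^{6/j}\le L^6,\qquad j=1,2,3.$$

Assumption 1 is maintained throughout, and the radius of $\Theta$ is taken to be at most $\min(1,1/L)$. Let $\Theta_\delta\subset\Theta$ be the closed ball of radius $\delta$ around $\theta_0$, and set $\Lambda_\delta=\Theta_\delta\times H$. The analysis is local in $\theta$ and global in $\eta$. To localize in $\eta$ as well, replace $H$ by a convex neighborhood.

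Call a pair $(\lambda,b)$, with $b=(v,\xi)$, *admissible* if $\lambda+b$ and $\lambda-b$ both lie in $\Lambda_\delta$. Let $\mathcal A_\delta$ be the set of these pairs. Any two points of $\Lambda_\delta$ can be written as $\lambda\pm b$. The score operator is
$$S_\lambda b=\frac{v'\nabla_\theta f_{\theta,\eta}+f_{\theta,\eta+\xi}-f_{\theta,\eta}}{f_{\theta,\eta}}\,1(f_{\theta,\eta}>0),$$
and $\|S_\lambda b\|$ denotes its norm in $L_2(\mathbb P_\lambda)$.

**Definition (Generalized Fisher Information)**: For $\rho>0$, let
$$I_\rho=\lim_{\delta\downarrow0}\ \inf_{(\lambda,b)\in\mathcal A_\delta,\ v\ne0}\frac{\|S_\lambda b\|^2}{|v|^{2\rho}}.$$
The *degree of irregularity* is $\rho_0=\inf\{\rho:I_\rho>0\}\in[1,\infty]$.

The function $I_\rho$ is nondecreasing in $\rho$. It vanishes for $\rho<1$, because $\|S_\lambda(v,0)\|\le L|v|$.

The definition modifies that of Escanciano (2016) in two ways. Directions must stay inside the parameter space, since on a linear space of directions rescaling would remove the dependence on $\rho$. Also, the base point varies, as it does in Rothenberg's constant-rank condition. Corollary 5.1 shows that the resulting condition is necessary as well as sufficient.

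Finer statements use the information profile and its modulus,
$$J_\delta(t)=\inf_{\mathcal A_\delta:\ |v|=t}\|S_\lambda b\|^2,\qquad \omega_\delta(\varepsilon)=\sup_{\mathcal A_\delta:\ \|S_\lambda b\|\le\varepsilon}|v|,$$
with $\inf\emptyset=\infty$. Shrinking $b$ preserves admissibility, so $J_\delta(t)/t^2$ is nondecreasing and $\omega_\delta(\varepsilon)/\varepsilon$ is nonincreasing.

**Definition (Minimax Risk and Rate Exponent)**: For a functional $\phi$, let
$$R_n(\phi,\delta)=\inf_T\sup_{\lambda\in\Lambda_\delta}\left(\mathbb E_\lambda|T-\phi(\lambda)|^2\right)^{1/2},$$
where $T$ ranges over all estimators. Write $R_n(\delta)$ when $\phi(\lambda)=\theta$. The *rate exponent* is
$$r_0=\sup\{r\ge0:R_n(\delta)=O(n^{-r})\text{ for some }\delta>0\}.$$

**Example 1**: *Semiparametric Mixtures*. Let $f_{\theta,\eta}(z)=\int k_\theta(z\mid a)\,d\eta(a)$, with $k_\theta$ positive and smooth. The set $H$ may contain all distributions, or may impose convex moment, support or smoothness restrictions. If one may differentiate under the integral, then $D_\theta^jf/f=\mathbb E[D_\theta^jk/k\mid Z]$. By Jensen's inequality, Assumption 1(iii) need only be checked in the model where $a$ is observed. ▲

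**Example 2**: *Hitting Times with Heterogeneous Thresholds*. A duration $Z$ is the first time at which a Brownian motion with drift $\theta>0$ and unit variance reaches a threshold $\beta\sim\eta$. Then
$$f_{\theta,\eta}(z)=\int k_\theta(z\mid\beta)\,d\eta(\beta),\qquad k_\theta(z\mid\beta)=\frac{\beta}{\sqrt{2\pi z^3}}\exp\left(-\frac{(\theta z-\beta)^2}{2z}\right).\tag{1}$$
This is a mixed hitting-time model in the sense of Abbring (2012). It is also the single-spell, common-drift version of the unemployment model of Alvarez, Borovičková and Shimer (2016). Section 7 computes its degree of irregularity. ▲

## 4. Information and Identification

Distances between densities are measured by Le Cam's metric,
$$\Delta^2(f,f')=\int\frac{(f-f')^2}{2(f+f')}\,d\mu,$$
which is equivalent to the Hellinger metric. Write $\Delta(\lambda,\lambda')$ for $\Delta(f_\lambda,f_{\lambda'})$. The following inequality compares it with the score at the midpoint.

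**Lemma 4.1** *There is an absolute constant $C$ such that, for every admissible pair and $0<s\le1$,*
$$\Big|\Delta(\lambda+sb,\lambda-sb)-s\|S_\lambda b\|\Big|\le Cs^3\left(L^2|v|^2+L|v|\,\|S_\lambda b\|^{1/2}\right).$$

The size of $\xi$ does not enter the bound. The error is therefore negligible whenever the score is much larger than $|v|^2$, and this holds when $\rho_0<2$.

**Theorem 4.2** *Suppose $\rho_0<2$, and fix $\rho\in(\rho_0,2)$. There are $\delta_0>0$ and $C<\infty$ such that, on $\mathcal A_{\delta_0}$,*
$$\Big|\Delta(\lambda+b,\lambda-b)-\|S_\lambda b\|\Big|\le C|v|^{1-\rho/2}\|S_\lambda b\|\le\tfrac14\|S_\lambda b\|.\tag{2}$$
*In particular, $f_{\lambda+b}=f_{\lambda-b}$ almost everywhere iff $S_\lambda b=0$, and $\theta$ is identified on $\Lambda_{\delta_0}$.*

## 5. Attainable Rates

### 5.1 A Scalar Parameter

**Theorem 5.1** *Let $p=1$ and $\rho_0<2$. The following hold for all sufficiently small $\delta$.*

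*(i) For every $n$, with an absolute constant $C$,*
$$\tfrac18\,\omega_\delta(n^{-1/2})\le R_n(\delta)\le C\,\omega_\delta(n^{-1/2}).$$

*(ii) Suppose $J_\delta$ is regularly varying at zero, $t_n\to0$ and $nJ_\delta(t_n)\to\infty$. Then*
$$\inf_T\sup_{\lambda\in\Lambda_\delta}\mathbb P_\lambda(|T-\theta|\ge t_n)\le\exp\left\{-(1+o(1))\frac{nJ_\delta(t_n)}2\right\}.$$
*Equality holds if there are pairs in $\mathcal A_\delta$ with $|v_n|=t_n$ whose scores $g_n=S_{\lambda_n}b_n$ satisfy $\|g_n\|^2\sim J_\delta(t_n)$ and the Lindeberg condition*
$$\mathbb E_{\lambda_n}[g_n^21(|g_n|>\varepsilon)]=o(\|g_n\|^2)\quad\text{for all }\varepsilon>0.$$

When $J_\delta(t)\sim It^{2\rho}$, the exponent in (ii) is $nIt_n^{2\rho}/2$. For $\rho=1$ this is the usual Gaussian tail bound with variance $1/(nI)$. For $1<\rho<2$ the generalized information plays the same role.

**Corollary 5.1** *Let $p=1$ and $1\le\rho<2$. Then $R_n(\delta)=O(n^{-1/(2\rho)})$ for some $\delta>0$ if and only if $I_\rho>0$.*

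### 5.2 Vector Parameters and Functionals

Average effects and counterfactuals depend on both $\theta$ and $\eta$. The next condition covers them, and also covers each coordinate of $\theta$.

**Assumption 2**: The real functional $\phi(\theta,\eta)$ is affine in $\eta$ and twice continuously differentiable in $\theta$. It and these derivatives are uniformly bounded.

Define $\dot\phi_\lambda(b)=v'\nabla_\theta\phi(\lambda)+\phi(\theta,\eta+\xi)-\phi(\theta,\eta)$ and
$$\omega_{\phi,\delta}(\varepsilon)=\sup_{\mathcal A_\delta:\ \|S_\lambda b\|\le\varepsilon}|\dot\phi_\lambda(b)|.$$

**Theorem 5.2** *Let $p\ge1$, $\rho_0<2$ and $\delta\le\delta_0$. Let $\phi$ satisfy Assumption 2 and be nonconstant on $\Lambda_\delta$. Then $\phi$ is identified on $\Lambda_\delta$ iff $\omega_{\phi,\delta}(0)=0$. Moreover, there are $c,C>0$ such that, for all large $n$,*
$$c\,\omega_{\phi,\delta}\big(n^{-1/2}\big)\le R_n(\phi,\delta)\le C\,\omega_{\phi,\delta}\big(\sqrt{\log n/n}\big).$$

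Only $\theta$ has to be moderately irregular; there is no restriction on the irregularity of $\phi$. If $\omega_{\phi,\delta}(\varepsilon)\asymp(\log(1/\varepsilon))^{-a}$, for example, the two bounds have the same order.

The logarithm cannot be removed in general, even for a coordinate of $\theta$.

**Theorem 5.3** *For every $p\ge2$ and $\rho\in(1,2)$ there is a mixture model, affine in each of $\theta$ and $\eta$, such that $0<I_\rho<\infty$ and, for all small $\delta$,*
$$R_n(\delta)\asymp(\log n/n)^{1/(2\rho)}.$$
*The same rate holds for the first coordinate of $\theta$.*

By (2), the best two-point lower bound in this model has order $n^{-1/(2\rho)}$. So for $\rho_0<2$ the two-point bound is always attained when $p=1$, and may fail to be attained when $p\ge2$.

## 6. The Limits of Linearization

The next theorem lists every combination of degree of irregularity and rate exponent. The ratio $\rho_0/(6\rho_0-4)$ is read as $1/6$ when $\rho_0=\infty$.

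**Theorem 6.1** *As the model ranges over all models satisfying Assumption 1, the pair $(\rho_0,r_0)$ ranges exactly over*
$$\left\{1\le\rho_0<2,\ r_0=\frac1{2\rho_0}\right\}\ \cup\ \left\{2\le\rho_0\le\infty,\ 0\le r_0\le\frac{\rho_0}{6\rho_0-4}\right\}.$$
*Every such pair occurs in a mixture model with $p=1$. There is also such a model with $I_2>0$ in which $\theta$ is not identified on any $\Lambda_\delta$.*

For $\rho_0>2$ the predicted exponent $1/(2\rho_0)$ lies strictly inside the interval of possible values. The linearized model can therefore be too optimistic or too pessimistic. It can be too pessimistic only by a limited amount. For instance, suppose one pair in $\mathcal A_\delta$ has $v\ne0$ and $S_\lambda b=0$. Then Lemma 4.1 and the two-point bound give $R_n(\delta)\ge cn^{-1/6}$.

## 7. Example: Hitting Times with Heterogeneous Thresholds

Consider model (1), with $\Theta$ a compact interval in $(0,\kappa)$ and
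$$H=\left\{\eta\text{ a distribution on }[1,\infty):\int e^{\kappa\beta}\,d\eta(\beta)\le M\right\},\qquad M>e^\kappa.$$
There are no covariates or repeated spells. The ratios $D_\theta^jk/k$ are polynomials of degree $j$ in $(\beta,z)$, and $\mathbb Ee^{\theta^2Z/2}=\int e^{\theta\beta}d\eta\le M$. Hence Assumption 1 holds.

Let $h_0$ be the probability that a planar Brownian motion started at the origin reaches the hyperbola
$$\{(x,y):x^2-y^2=\theta_0^2/2,\ x>0\}$$
before it reaches the line $x=\theta_0-\kappa$.

**Theorem 7.1** *In this model $\rho_0=1/h_0$. If $h_0>1/2$, the drift is locally identified, Theorem 5.1 applies, and $r_0=h_0/2$. Moreover,*
$$\frac2\pi\arcsin y_0\le h_0\le y_0,\qquad y_0=\frac{\kappa-\theta_0}{\kappa-\theta_0+\theta_0/\sqrt2}.$$

Thus the drift is always irregular, and $h_0>1/2$ whenever $\kappa\ge3\theta_0$. The exponent depends on the drift itself, through $\kappa/\theta_0$, and tends to $1/2$ as this ratio grows.

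The geometry comes from the Laplace transform of the score. After a change of variable, the score for $\theta$ has a pole at the origin and the nuisance scores do not. The data control the transform on the hyperbola, while the moment restriction controls it on the line. Recovering $\theta$ amounts to recovering the residue from these two bounds.

## 8. Conclusions

In models affine in the nuisance parameter, generalized Fisher information settles local identification and the rate exponent when $\rho_0<2$. For scalar parameters it also gives the minimax risk up to absolute constants. Theorems 5.3 and 6.1 show that neither the restriction on dimension nor that on $\rho_0$ can be dropped.

The estimators constructed here establish attainability and are not designed for computation. They also use knowledge of $H$. Efficient computation and adaptation to an unknown $H$ remain open. So does the rate in Section 7 when $h_0\le1/2$, where Theorem 6.1 shows that the value of $\rho_0$ alone cannot decide it.

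## 9. Appendix: Proofs of Main Results

The constants $c$ and $C$ may change from line to line. For two densities put $m=(f+f')/2$ and $x=(f'-f)/(f+f')$. Then $\Delta^2=\int mx^2d\mu$ and $\int\sqrt{ff'}\,d\mu=\int m\sqrt{1-x^2}\,d\mu$, so
$$1-\Delta^2\le\int\sqrt{ff'}\,d\mu\le1-\Delta^2/2.\tag{3}$$
By Le Cam's inequality, any test between the two $n$-fold products has an error probability of at least $\frac14(\int\sqrt{ff'}\,d\mu)^{2n}$. Since $(1-1/(2n))^{2n}\ge1/4$, for $\lambda,\lambda'\in\Lambda_\delta$ and any scalar or vector $\phi$,
$$\Delta^2(\lambda,\lambda')\le\frac1{2n}\quad\Longrightarrow\quad R_n(\phi,\delta)\ge\tfrac18|\phi(\lambda)-\phi(\lambda')|.\tag{4}$$

**Proof of Lemma 4.1**: Write $f=f_\lambda$, $g=S_\lambda b$ and $\tau=L|v|\le1$. All constants in this proof are absolute. For $|u|\le s$ set
$$F_u^\pm=f_{\theta+uv,\eta\pm\xi},\qquad A_u=\tfrac12(F_u^++F_u^-),\qquad B_u=\tfrac12(F_u^+-F_u^-).$$
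Then $f_{\lambda+ub}=A_u+uB_u$, $|B_u|\le A_u$, $A_0=f$ and $fg=A_0'+B_0$. All these functions vanish where $f=0$, so I work on $\{f>0\}$.

Define $W\ge0$ by
$$fW^6=\frac1{2s}\int_{-s}^s\sum_\pm\sum_{j=1}^3|\partial_u^jF_u^\pm|^{6/j}A_u^{1-6/j}\,du.$$
Since $A_u\ge F_u^\pm/2$, Assumption 1 gives $\mathbb E_\lambda W^6\le C\tau^6$. Integrating $\partial_uA_u^{1/6}=A_u'A_u^{-5/6}/6$ and using Hölder's inequality gives
$$A_u\le f(1+sW)^6,\qquad|u|\le s.\tag{5}$$

Let $d$ and $m$ be the half-difference and the average of $f_{\lambda+sb}$ and $f_{\lambda-sb}$:
$$d=\tfrac12(A_s-A_{-s})+\tfrac s2(B_s+B_{-s}),\qquad m=\tfrac12(A_s+A_{-s})+\tfrac s2(B_s-B_{-s}).$$
Suppose first that $sW\le c$, where $c\le1$ is small. By (5) and Hölder's inequality, the average of $|\partial_u^jF_u^\pm|$ over $[-s,s]$ is at most $64fW^j$. Taylor's formula with integral remainder yields
$$|d/f-sg|\le Cs^3(W^2+W^3),\qquad|m/f-1|\le Cs^2(W+W^2)\le\tfrac12.\tag{6}$$
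Consequently
$$\left|\frac d{\sqrt{mf}}-sg\right|\le Cs^3\left\{W^2+W^3+|g|(W+W^2)\right\}.\tag{7}$$
If instead $sW>c$, then (5) gives $|d|/\sqrt{mf}\le\sqrt{m/f}\le Cs^3W^3$, and $s|g|\le Cs^3|g|W^2$. So (7) holds everywhere.

The $L_2(\mathbb P_\lambda)$ norm of $d/\sqrt{mf}$ is $\Delta(\lambda+sb,\lambda-sb)$. It remains to bound the norm of the right side of (7). Put $g_0=A_0'/f$, so that $\mathbb E_\lambda g_0^6\le\tau^6$. Since $|g-g_0|\le1$, we have $|g|\le\min(|g|,1)+|g_0|$. The $L_4$ norm of $\min(|g|,1)$ is at most $\|g\|^{1/2}$. Hölder's inequality now gives
$$\|gW\|\le C(\tau\|g\|^{1/2}+\tau^2),\qquad\|W^2\|+\|W^3\|+\|gW^2\|\le C\tau^2.\qquad\blacksquare$$

**Proof of Theorem 4.2**: Since $I_\rho>0$, for small $\delta_0$ we have
$$\|S_\lambda b\|\ge c|v|^\rho\quad\text{on }\mathcal A_{\delta_0}.\tag{8}$$
Hence $|v|^2\le C|v|^{2-\rho}\|S_\lambda b\|$. Lemma 4.1 with $s=1$ gives (2), after decreasing $\delta_0$. If the two densities coincide, (2) and (8) force $v=0$. ■

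The rate results use three lemmas. The first is a bounded version of the Le Cam–Birgé test.

**Lemma 9.1** *Let $\mathcal C$ and $\mathcal C'$ be nonempty convex sets of densities with $\Delta(f,f')\ge D$ for all $f\in\mathcal C$ and $f'\in\mathcal C'$. There is a function $\psi$ with $|\psi|\le2$ such that, for all these $f$ and $f'$,*
$$\int e^\psi f\,d\mu\le1-D^2/2,\qquad\int e^{-\psi}f'\,d\mu\le1-D^2/2.\tag{9}$$

**Proof**: The unit ball of $L_\infty(\mu)$ is weak-star compact. On it, $\int(e^\psi f+e^{-\psi}f')\,d\mu$ is convex in $\psi$. It is also weak-star lower semicontinuous, being the supremum of its tangent planes. It is affine in $(f,f')$. The minimax theorem of Fan (1953) therefore allows the minimum over $\psi$ and the supremum over $(f,f')$ to be exchanged.

For a given pair, take $\psi=x$ in the notation preceding (3). The value is
$$2\int m(\cosh x-x\sinh x)\,d\mu\le2\int m(1-x^2/2)\,d\mu\le2-D^2.$$
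So there is one $\psi$ with $|\psi|\le1$ for which the suprema of the two integrals in (9) sum to at most $2-D^2$. Both suprema lie in $[1/e,e]$. Adding to $\psi$ a constant in $[-1,1]$ makes both equal to their geometric mean. ■

Consider the test that chooses $\mathcal C'$ when $\sum_i\psi(Z_i)\ge0$. By Markov's inequality, its error probability is at most $e^{-nD^2/2}$ under any density satisfying the relevant inequality in (9).

**Lemma 9.2** *Let $p=1$ and $[a,a+2u]\subset\Theta$, with $u>0$. Apply Lemma 9.1 to $\mathcal C=\{f_{a,\eta}:\eta\in H\}$ and $\mathcal C'=\{f_{a+2u,\eta}:\eta\in H\}$. There is an absolute constant $c_1>0$ with the following property. If $L^2u^2\le c_1D$, then for every $\eta$ the density $f_{\theta,\eta}$ satisfies the first inequality in (9) for $\theta\in[a-4u,a]\cap\Theta$, and the second for $\theta\in[a+2u,a+6u]\cap\Theta$.*

**Proof**: By symmetry it suffices to prove the second assertion. Fix $\eta$ and put
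$$U(\theta)=\mathbb E_{\theta,\eta}e^{-\psi},\qquad V(\theta)=\mathbb E_{\theta,\eta}(\cosh\psi-1),\qquad N=V(a)+D^2/2.$$
The bounds $\int|D_\theta^jf|\,d\mu\le L^j$ and Fubini's theorem justify differentiating twice under the integral. Use $|\psi|\le2$, the identity $(e^{-\psi}-1)^2=2e^{-\psi}(\cosh\psi-1)$ and Hölder's inequality to get
$$|V'|\le CLV^{3/4},\qquad|U''|=\left|\int(e^{-\psi}-1)D_\theta^2f\,d\mu\right|\le CL^2V^{1/2}.$$
Thus $V^{1/4}$ is Lipschitz with constant $CL$. Also $L^2u^2\le c_1\sqrt{2N}$. For $c_1\le1$ it follows that $V\le CN$ on $[a,a+6u]\cap\Theta$.

By (9),
$$U(a)=2+2V(a)-\mathbb E_{a,\eta}e^\psi\ge1+2V(a)+D^2/2,\qquad U(a+2u)\le1-D^2/2.$$
Hence $U'\le-N/u$ at some point of $[a,a+2u]$. Throughout $[a,a+6u]\cap\Theta$ we then have
$$U'\le-N/u+CL^2uN^{1/2}\le-(1-Cc_1)N/u.$$
This is negative for small $c_1$. So $U(\theta)\le U(a+2u)$ on the required interval. ■

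**Lemma 9.3** *Let $\phi$ satisfy Assumption 2, and define*
$$\Omega(\varepsilon)=\sup\{|\phi(\lambda)-\phi(\lambda')|:\lambda,\lambda'\in\Lambda_\delta,\ \Delta(\lambda,\lambda')\le\varepsilon\}.$$
*Whatever the value of $\rho_0$, for $n\ge2$,*
$$\tfrac18\,\Omega\big((2n)^{-1/2}\big)\le R_n(\phi,\delta)\le\Omega\big(C\sqrt{\log n/n}\big)+Cn^{-1/2}.$$

**Proof**: The lower bound is (4). For the upper bound, take an $n^{-2}$-net $\{\theta_i\}$ of $\Theta_\delta$ with $O(n^{2p})$ points. Partition the range of $\phi$ into intervals $E_j$ of length $1/n$. The nonempty cells $\{f_{\theta_i,\eta}:\phi(\theta_i,\eta)\in E_j\}$ are convex, and there are $O(n^{2p+1})$ of them.

Let $\varepsilon=K\sqrt{\log n/n}$. Run the test of Lemma 9.1 between every two cells at distance at least $\varepsilon$. Select the first cell that wins all its tests, or a fixed cell if there is none. Let $T$ be the midpoint of its interval.

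Suppose the true $\theta$ is in the net. For large $K$, the true cell wins all its tests with probability at least $1-1/n$. On that event the selected cell is at distance less than $\varepsilon$ from it, so $|T-\phi|\le\Omega(\varepsilon)+2/n$. Moving a general $\theta$ to the net changes $\phi$ by $O(n^{-2})$, and changes the law of the sample by at most $L/n$ in total variation. Since $\phi$ is bounded, the result follows. ■

**Proof of Theorem 5.1**: By (2) and (8), I may take $\delta\le\delta_0$ so small that $L^2v^2\le c_1\Delta(\lambda+b,\lambda-b)$ on $\mathcal A_\delta$. Write $J=J_\delta$ and $\omega=\omega_\delta$.

*The estimator.* Fix $t>0$ and $\varepsilon\in(0,1]$. For $j\ge0$ let $u_j=2^jt$, and let $D_j$ be the infimum of $\Delta(\lambda+b,\lambda-b)$ over pairs in $\mathcal A_\delta$ with $|v|=u_j$. By (2),
$$D_j^2\ge\tfrac12J(u_j)\ge\tfrac124^jJ(t).\tag{10}$$
At level $j$, run the test of Lemma 9.2, with $D=D_j$, for every $a\in\varepsilon u_j\mathbb Z$ such that $[a,a+2u_j]\subset\Theta_\delta$. There are finitely many tests in all. A test that chooses $a+2u_j$ *rejects* the points of $[a-4u_j,a]$. A test that chooses $a$ rejects those of $[a+2u_j,a+6u_j]$.

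Let $K_k$ be the set of points of $\Theta_\delta$ that are not rejected at any level $j\ge k$. These sets increase with $k$ and eventually equal $\Theta_\delta$. At each level, at most $10/\varepsilon$ tests can reject a given point. Lemma 9.2 therefore gives
$$\mathbb P_{\theta,\eta}(\theta\notin K_k)\le\frac{10}\varepsilon\sum_{j\ge k}e^{-nD_j^2/2}.\tag{11}$$

The diameter of $K_k$ is at most $(2+\varepsilon)u_k$. To see this, suppose $\vartheta'-\vartheta>(2+\varepsilon)u_k$ for two points of $\Theta_\delta$. Choose $j\ge k$ with
$$(2+\varepsilon)u_j<\vartheta'-\vartheta\le2(2+\varepsilon)u_j\le6u_j,$$
and choose a grid point $a\in[\vartheta,\vartheta+\varepsilon u_j]$. The corresponding test rejects either $\vartheta$ or $\vartheta'$.

Let $T$ be the average of the infimum and supremum of the first nonempty $K_k$. Then $\theta\in K_0$ implies $|T-\theta|\le(1+\varepsilon/2)t$, and $\theta\in K_k$ implies $|T-\theta|\le3u_k$.

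*Part (i).* Take $\varepsilon=1$ and $t=2\omega(n^{-1/2})$, so that $J(t)\ge1/n$. By (10) and (11),
$$\mathbb P_\lambda(|T-\theta|>3\cdot2^kt)\le10\sum_{j\ge k}\exp(-4^{j-1}).$$
Summing over $k$ gives $\mathbb E_\lambda|T-\theta|^2\le Ct^2$. For the lower bound, let $\|S_\lambda b\|\le n^{-1/2}$. By (2), the points $\lambda\pm b/2$ satisfy the hypothesis of (4), so $R_n(\delta)\ge|v|/8$.

*Part (ii), upper bound.* Take $t=t_n/(1+\varepsilon)$. By (2), $D_0^2\ge(1-o(1))J(t)$. By (10), $D_j^2\ge2^jJ(t)$ for $j\ge1$. Regular variation gives $nJ(t)\to\infty$, so (11) with $k=0$ yields
$$\sup_\lambda\mathbb P_\lambda(|T-\theta|\ge t_n)\le\exp\{-(1-o(1))nJ(t)/2\}.$$
The limit of $J(t)/J(t_n)$ tends to one as $\varepsilon\downarrow0$.

*Part (ii), lower bound.* Use the notation of the proof of Lemma 4.1 for $(\lambda_n,b_n)$ with $s=1$. Put $\sigma_n=\|g_n\|$ and $x=d/m$. Then $\sigma_n\to0$, and $t_n^6=o(\sigma_n^2)$ by (8). By the Lindeberg condition, there is a sequence $\varepsilon_n\to0$ with
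$$\mathbb P_{\lambda_n}(|g_n|>\varepsilon_n)+\varepsilon_n^{-6}t_n^6=o(\sigma_n^2).$$
Let $E_n=\{W\le\varepsilon_n,\ |g_n|\le\varepsilon_n\}$. By (6), $x=O(\varepsilon_n)$ on $E_n$. By (5) and $\mathbb E_{\lambda_n}W^6\le Ct_n^6$, we have $\int_{E_n^c}m\,d\mu=o(\sigma_n^2)$.

Let $\mathbb Q$ have density proportional to $m1_{E_n}$. Under $\mathbb Q$,
$$\log\frac{d\mathbb Q}{d\mathbb P_{\lambda_n\pm b_n}}=-\log(1\pm x)+o(\sigma_n^2).$$
We have $|x|\le1$, $\int mx\,d\mu=0$, and $\int mx^2d\mu\sim\sigma_n^2$ by (2). So this log-likelihood ratio has mean at most $(1+o(1))\sigma_n^2/2$ and variance $O(\sigma_n^2)$.

For any estimator, one of the two events $\{|T-(\theta_n\pm v_n)|\ge t_n\}$ has $\mathbb Q^n$-probability at least $1/2$. Since $n\sigma_n^2\to\infty$, Chebyshev's inequality bounds the corresponding sample log-likelihood ratio by $(1+o(1))n\sigma_n^2/2$ with $\mathbb Q^n$-probability at least $3/4$. Changing measure shows that the error probability is at least $\frac14\exp\{-(1+o(1))n\sigma_n^2/2\}$. ■

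**Proof of Corollary 5.1**: If $I_\rho>0$, then $\omega_\delta(\varepsilon)\le C\varepsilon^{1/\rho}$ for small $\delta$, and Theorem 5.1 applies.

The converse holds for every $p$ and every $\rho\in(0,2)$. If $I_\rho=0$, each $\mathcal A_\delta$ contains pairs with $0<|v_j|\to0$ and $\|S_{\lambda_j}b_j\|=o(|v_j|^\rho)$. Lemma 4.1 gives
$$\Delta(\lambda_j+b_j,\lambda_j-b_j)\le C(\|S_{\lambda_j}b_j\|+|v_j|^2)=\varepsilon_j|v_j|^\rho,\qquad0<\varepsilon_j\to0.$$
Apply (4) with $n_j=\lfloor(2\varepsilon_j^2|v_j|^{2\rho})^{-1}\rfloor$. It follows that $n_j^{1/(2\rho)}R_{n_j}(\delta)\to\infty$. ■

**Proof of Theorem 5.2**: Expand $\phi(\theta\pm v,\eta\pm\xi)$ in $v$. Since $\nabla_\theta\phi$ is affine in $\eta$, (8) gives
$$|\phi(\lambda+b)-\phi(\lambda-b)-2\dot\phi_\lambda(b)|\le C|v|^2\le C\|S_\lambda b\|^{2/\rho}.$$
Together with (2), this proves the identification claim. It also shows that
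$$2\omega_{\phi,\delta}(4\varepsilon/5)-o(\varepsilon)\le\Omega(\varepsilon)\le2\omega_{\phi,\delta}(4\varepsilon/3)+o(\varepsilon).$$
Because $\phi$ is nonconstant, it has a nonzero derivative at an interior point of some segment in $\Lambda_\delta$. So $\omega_{\phi,\delta}$ is not identically zero. The ratio $\omega_{\phi,\delta}(\varepsilon)/\varepsilon$ is nonincreasing, hence bounded below near zero. Therefore $\Omega(K\varepsilon)\asymp\omega_{\phi,\delta}(\varepsilon)$ as $\varepsilon\downarrow0$, for each fixed $K>0$. Now apply Lemma 9.3. ■

The examples for Theorems 5.3 and 6.1 share one construction, with $\theta_0=0$. Each individual has an observed label $k$ from a countable set, and a latent type from a finite set depending on $k$. Let $H$ consist of all joint distributions of label and type.

Given the label and a type distribution $w$, one observes $e\in\{-1,1\}^{d_k}$ with density $1+e'y_k(\theta,w)$ relative to the uniform distribution. Here $y_k$ is affine in $w$ and has $\ell_1$ norm at most $1/2$. It is polynomial in $\theta$, and its first three $\theta$-derivatives are bounded in $\ell_1$ uniformly in $k$ and $w$. Assumption 1 then holds.

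For a pair $((\theta,w),(v,\dot w))$ that is admissible within label $k$, let $\dot y_k$ be the directional derivative of $y_k$. Let $\tilde y_k$ be half the difference of its values at $(\theta,w)\pm(v,\dot w)$. Norms of these vectors are Euclidean.

**Lemma 9.4** *For pairs concentrated on one label, $\|S_\lambda b\|\asymp|\dot y_k|$ and $\Delta(\lambda+b,\lambda-b)\asymp|\tilde y_k|$. If $|\dot y_k|\ge c|v|^\rho$ for all labels and all such pairs, then $I_\rho>0$. If $|\tilde y_k|\ge c|v|^\sigma$ for all labels and all such pairs, then $\Delta(\lambda+b,\lambda-b)\ge c'|v|^\sigma$ in the whole model.*

**Proof**: The conditional densities lie in $[1/2,3/2]$, and the coordinates of $e$ are orthonormal. This proves the first claim.

Along a general admissible direction, the score is the orthogonal sum of the score of the label and the conditional score given the label. The conditional type distribution $w_k$ has derivative satisfying $|\dot w_k|\le2w_k$ coordinatewise. Thus $(v,\dot w_k)/2$ is admissible within each label of positive probability. Averaging over labels proves the second claim.

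Finally, $\int\sqrt{ff'}\,d\mu$ is the sum over labels of the conditional affinities weighted by $\sqrt{\pi_k\pi_k'}$, where $\pi_k$ and $\pi_k'$ are the label probabilities. These weights sum to at most one, so (3) proves the third claim. ■

**Proof of Theorem 5.3**: For each large $k$, let $t=2^{-k}$ and $N=\lfloor t^{-(\rho-1)/3}\rfloor$. Let $\vartheta_1,\dots,\vartheta_N$ be the vertices of a regular polygon inscribed in the circle of radius $t$ around zero, in the plane of the first two coordinates. Label $k$ has $N$ types, and
$$y_k(\theta,w)=\Big((t^\rho w_j)_{j\le N},\ \big(w_j(\theta-\vartheta_j)\big)_{j\le N},\ \theta-\sum_jw_j\vartheta_j\Big).$$
The $\ell_1$ conditions hold if $\Theta$ is small.

*The information is positive and finite.* Take an admissible pair with $v\ne0$, and let $Q=|\dot y_k|$. The last component gives
$$|v|\le Q+t\sum_j|\dot w_j|.\tag{12}$$
Since $\sum_j|\dot w_j|\le1$, we have $Q\ge|v|/2$ whenever $|v|\ge2t$.

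Suppose $|v|<2t$, and let $\ell$ be the line through $\theta$ with direction $v$. The middle components of $\dot y_k$ are $w_jv+\dot w_j(\theta-\vartheta_j)$. Projecting them orthogonally to $v$ gives $|\dot w_j|\operatorname{dist}(\vartheta_j,\ell)\le Q$.

Any two vertices are at least $4t/N$ apart. An altitude of an inscribed triangle is the product of two sides divided by $2t$, so it is at least $8t/N^2$. The width of a triangle is its smallest altitude. After projecting $\ell$ onto the plane of the polygon, we see that at most two vertices are at distance less than $4t/N^2$ from $\ell$. For these two, the first components of $\dot y_k$ give $|\dot w_j|\le Qt^{-\rho}$. Hence
$$\sum_j|\dot w_j|\le2Qt^{-\rho}+\frac{QN^3}{4t}\le3Qt^{-\rho}.$$
By (12), $Q\ge t^{\rho-1}|v|/4\ge|v|^\rho/8$. Lemma 9.4 gives $I_\rho>0$.

Let $\lambda_j$ be the parameter with $\theta=\vartheta_j$ and all mass on label $k$ and type $j$. Its density is $1+t^\rho e_j$. Since $y_k$ is quadratic in $(\theta,w)$, we have $\dot y_k=\tilde y_k$. Two points $\lambda_i,\lambda_j$ with $|\vartheta_i-\vartheta_j|\ge t$ therefore give a pair with $|v|\ge t/2$ and $\|S_\lambda b\|\le Ct^\rho$. So $I_\rho<\infty$.

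*The risk.* Theorem 5.2 gives the upper bound. For the lower bound, let $A_+$ be the set of $j$ for which the first coordinate of $\vartheta_j$ is at least $t/2$. Let $A_-$ be the set for which it is at most $-t/2$. Each has at least $N/4$ elements for large $k$.

The uniform mixture of $\mathbb P_{\lambda_j}^n$ over $j\in A_\pm$ has chi-squared divergence
$$\frac{(1+t^{2\rho})^n-1}{|A_\pm|}\le\frac{4\exp(nt^{2\rho})}N$$
from the uniform law on label $k$. Choose $k$ so that $t$ is within a factor of two of $c(\log n/n)^{1/(2\rho)}$. Then $N\ge n^{(\rho-1)/(7\rho)}$ for large $n$. If $c$ is small, both divergences tend to zero, and so does the total variation distance between the two mixtures. Their first coordinates differ by at least $t$. The minimax risk is therefore at least a constant times $t$. ■

**Proof of Theorem 6.1**: *No other pairs occur.* The proof of Corollary 5.1 gives $r_0\le1/(2\rho)$ for every $\rho<\min(\rho_0,2)$. This settles the case $\rho_0=2$. If $\rho_0<2$, Theorem 5.2 applied to each coordinate gives $r_0\ge1/(2\rho)$ for every $\rho\in(\rho_0,2)$. Hence $r_0=1/(2\rho_0)$.

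Now let $2\le\rho<\rho_0$. Each $\mathcal A_\delta$ contains pairs with $|v|>0$ arbitrarily small and $\|S_\lambda b\|\le|v|^\rho$. Apply Lemma 4.1 with $s=|v|^{\rho/2-1}$:
$$\Delta(\lambda+sb,\lambda-sb)\le s|v|^\rho+Cs^3|v|^2\le C(s|v|)^{3-2/\rho}.$$
The two values of $\theta$ differ by $2s|v|$. By (4), $R_n(\delta)\ge cn^{-\rho/(6\rho-4)}$ for infinitely many $n$. Let $\rho\uparrow\rho_0$.

*All listed pairs occur.* Let $\Theta=[-1/10,1/10]$. Each label has two types $\pm1$, whose distribution is identified with its mean $w\in[-1,1]$. Fix $\rho\in[2,\infty]$ and $\sigma\in[3-2/\rho,\infty]$, with the convention $t^\infty=0$. For each $t=2^{-k}$, $k\ge4$, use two labels, with maps
$$y^{(1)}=(\theta-tw,\ \theta^2,\ \theta^2w,\ t^\rho w),\qquad y^{(2)}=(\theta-tw,\ \theta^2,\ (\theta^2-t^2)w,\ t^\sigma w).$$
Their derivatives are
$$\dot y^{(1)}=(v-t\dot w,\ 2\theta v,\ 2\theta vw+\theta^2\dot w,\ t^\rho\dot w),$$
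$$\dot y^{(2)}=(v-t\dot w,\ 2\theta v,\ 2\theta vw+(\theta^2-t^2)\dot w,\ t^\sigma\dot w).$$
The half-differences $\tilde y^{(1)}$ and $\tilde y^{(2)}$ are obtained by adding $v^2\dot w$ to the third coordinate. I claim that, uniformly in $t$,
$$|\dot y^{(1)}|\ge c|v|^\rho,\quad|\dot y^{(2)}|\ge c|v|^2,\quad|\tilde y^{(1)}|\ge c|v|^{3-2/\rho},\quad|\tilde y^{(2)}|\ge c|v|^\sigma.\tag{13}$$

If $|v-t\dot w|\ge|v|/2$, the first coordinate gives all four bounds. Otherwise $|\dot w|\ge|v|/(2t)$ and $|v|\le2t$, and I argue as follows.

- The fourth coordinate gives the first and last bounds.
- If $|\theta|\ge t/2$, the second coordinate gives the second bound. If $|\theta|<t/2$, subtract $w$ times the second coordinate from the third. This leaves $(\theta^2-t^2)\dot w$, whose absolute value is at least $3v^2/16$.
- The same subtraction in $\tilde y^{(1)}$ leaves $(\theta^2+v^2)\dot w$. With the fourth coordinate, this gives $|\tilde y^{(1)}|\ge c(v^2+t^\rho)|v|/t$. The third bound follows from $v^2+t^\rho\ge t|v|^{2-2/\rho}$.

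At $(\theta,w)=(0,0)$ and $(v,\dot w)=(t,1)$, we have $|\dot y^{(1)}|=t^\rho$ and $|\tilde y^{(2)}|=t^\sigma$. Together with (13) and Lemma 9.4, the first equality shows that $\rho_0=\rho$.

If $\sigma<\infty$, the same facts give $\Omega(\varepsilon)\asymp\varepsilon^{1/\sigma}$ for $\phi=\theta$ on every $\Lambda_\delta$. Lemma 9.3 then gives $r_0=1/(2\sigma)$. If $\sigma=\infty$, the points $\pm(t,1)$ of the second label have the same density. In that case $\theta$ is not identified on any $\Lambda_\delta$, and $r_0=0$. The choice $\rho=2$, $\sigma=\infty$ proves the last assertion of the theorem.

Finally, for $1\le\rho<2$ use only the labels with map $y^{(1)}$. The first bound in (13) and its sharpness still hold, so $\rho_0=\rho$. ■

**Proof of Theorem 7.1**: For $a,\gamma>0$ let
$$\Gamma_a=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0,\ \operatorname{Re}\zeta^2\ge a^2\},\qquad\Pi_\gamma=\{\operatorname{Re}\zeta\ge-\gamma\}.$$
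Let $h(\gamma/a)$ be the probability that Brownian motion from zero reaches $\Gamma_a$ before $\partial\Pi_\gamma$. It depends only on the ratio, by scaling. It is continuous: the motion immediately crosses any vertical line it reaches, so the minimum of its real part before hitting $\Gamma_a$ has no atoms. The value $h_0$ corresponds to $\gamma=\kappa-\theta_0$ and $a=\theta_0/\sqrt2$.

We have $[a,\infty)\subset\Gamma_a\subset\{\operatorname{Re}\zeta\ge a\}$. With $u=(\zeta+\gamma)/(a+\gamma)$, the harmonic measures of the ray and of the half-plane are $\frac2\pi\operatorname{Re}\arcsin u$ and $\operatorname{Re}u$. This proves the stated bounds on $h_0$. By Theorems 4.2 and 6.1, it remains to show that $\rho_0=1/h_0$.

Put $\zeta=(\theta^2+2s)^{1/2}$. The inverse Gaussian law has $\mathbb E[e^{-sZ}\mid\beta]=e^{\beta(\theta-\zeta)}$ for $\operatorname{Re}s\ge-\theta^2/2$. Differentiating at fixed $s$ with $\operatorname{Re}s>-\theta^2/2$ gives
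$$\Phi(\zeta):=\mathbb E_\lambda[e^{-sZ}S_\lambda b]=v\left(1-\frac\theta\zeta\right)\int\beta e^{\beta(\theta-\zeta)}d\eta+\int e^{\beta(\theta-\zeta)}d\xi.\tag{14}$$

*Step 1: $\rho_0\le1/h_0$.* Fix $0<\gamma<\kappa-\theta_0$ and $a>\theta_0/\sqrt2$, and let $\delta$ be small. On $\Gamma_a$ we have $\operatorname{Re}s\ge-\theta^2/4$. The Cauchy–Schwarz inequality therefore gives $|\Phi|\le M^{1/2}\|S_\lambda b\|$ there.

Admissibility implies $|\xi|\le\eta$. By (14) and the moment restriction, $\Psi(\zeta)=\zeta\Phi(\zeta)/(\zeta+2\gamma)$ extends analytically to $\Pi_\gamma$, with a bound that is uniform over $\mathcal A_\delta$. Also $|\Psi(0)|\ge c|v|$, because $\beta\ge1$.

The two-constants theorem (Ransford 1995, Section 4.3) states the following. If an analytic function is bounded by $C$ on a domain, and by $\varepsilon$ on a boundary set of harmonic measure $h$ at a point, then its modulus at that point is at most $\varepsilon^hC^{1-h}$. Apply it to $\Psi$ on the region between the line and the hyperbola. This gives $|v|\le C\|S_\lambda b\|^{h(\gamma/a)}$, so $\rho_0\le1/h(\gamma/a)$. Continuity of $h$ completes the step.

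*Step 2: a nearly extremal function.* From now on let $\theta=\theta_0$. Fix $\gamma>\kappa-\theta$, $0<a<\theta/\sqrt2$ and $\varepsilon>0$, and write $h=h(\gamma/a)$. I construct $q\in(0,1)$ and a function $G$, analytic on $\Pi_\gamma$ and real on the real axis, such that
$$|G|\le1\text{ on }\Pi_\gamma,\qquad|G|\le q\text{ on }\Gamma_a,\qquad G(0)\ge q^{h+\varepsilon}.\tag{15}$$

For large $R$, the set $K=\Gamma_a\cap\{\operatorname{Re}\zeta\le R\}$ is compact and convex with nonempty interior. The probability of reaching $K$ before $\partial\Pi_\gamma$ is the Green potential of a finite measure on $K$, its equilibrium measure (Port and Stone 1978, Chapter 6). This potential equals one on $K$ and is at most $h$ at zero. The Green kernel is
$$\mathcal G(\zeta,w)=\log\left|\frac{\zeta+\bar w+2\gamma}{\zeta-w}\right|.$$
By Dini's theorem, truncating $\mathcal G$ at a high level leaves a potential of at least $1-1/R$ on $K$. The truncated kernel is uniformly continuous on $K\times K$. Approximating the measure weakly by equal point masses thus gives $c_0>0$ and finitely many $w_i\in K$ with
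$$c_0\sum_i\mathcal G(\cdot,w_i)\ge1-2/R\ \text{ on }K,\qquad c_0\sum_i\mathcal G(0,w_i)\le h+1/R.$$
Set
$$G_1(\zeta)=\exp\left(-\frac{\zeta+\gamma}{c_0R}\right)\prod_i\frac{\zeta-w_i}{\zeta+\bar w_i+2\gamma}.$$
Then $-c_0\log|G_1|$ is nonnegative on $\Pi_\gamma$, at least $1-2/R$ on all of $\Gamma_a$, and at most $h+(1+\gamma)/R$ at zero. For large $R$, (15) holds with $G(\zeta)=G_1(\zeta)\overline{G_1(\bar\zeta)}$ and $q=\exp\{-2(1-2/R)/c_0\}$.

*Step 3: a direction with small score.* Let $\eta$ be a mixture of a point mass at one and the law of one plus an exponential variable with rate $\theta+\gamma$. Give the second component a positive weight small enough that $\int e^{\kappa\beta}d\eta<M$. For a large integer $l$, put
$$F(\zeta)=\left(\frac{G(\zeta)}{G(0)}\right)^l\left(1+\frac\zeta{2\gamma}\right)^{-3},\qquad v=q^{l(h+2\varepsilon)},\qquad\alpha=q^{l\varepsilon}.$$
By (15), $v|F|\le C\alpha(1+|\zeta|)^{-3}$ on $\Pi_\gamma$, and $v|F|\le Cq^l(1+|\zeta|)^{-3}$ on $\Gamma_a$. Here and below the constants do not depend on $l$.

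Since $F(0)=1$, the function $X=v(1-\theta/\zeta)(1-F)$ is analytic on $\Pi_\gamma$. It satisfies
$$X(\zeta)=v-\frac{v\theta}{\zeta+2\gamma}+O\big(\alpha(1+|\zeta|)^{-2}\big).$$
This is immediate away from zero, and follows near zero from the maximum principle. Laplace inversion along $\partial\Pi_\gamma$ gives $X(\zeta)=v+\int_0^\infty e^{-\zeta x}\chi(x)\,dx$, with $\chi$ real and $|\chi(x)|\le C\alpha e^{-\gamma x}$.

Let $d\nu=\beta e^{\theta\beta}d\eta$, with Laplace transform $\hat\nu$, and define a signed measure $\xi$ by
$$e^{\theta\beta}d\xi=-v\,d\nu-(\chi*\nu)(\beta)\,d\beta.$$
It is supported on $[1,\infty)$ and satisfies $|d\xi/d\eta|\le C\alpha\beta^2$. Its total mass is $-X(\theta)\hat\nu(\theta)=0$. The formulas for $S_\lambda b$ and $\Phi$ extend linearly to $b=(v,\xi)$, and (14) becomes $\Phi=v(1-\theta/\zeta)F\hat\nu$.

Let $\tau=(\theta^2-a^2)/2\in(\theta^2/4,\theta^2/2)$. The half-plane $\operatorname{Re}s\ge-\tau$ corresponds to $\Gamma_a$, where $|\hat\nu(\zeta)|\le C|e^{-\zeta}|$. Hence $\Phi=e^{\theta-\zeta}\Phi_1$, with $\Phi_1$ analytic in $s$ and $|\Phi_1|\le Cq^l(1+|s|)^{-3/2}$ on that half-plane.

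Inverting in $s$ shows that $f_\lambda S_\lambda b$ is the convolution of $k_\theta(\cdot\mid1)$ with a function on $[0,\infty)$ bounded by $Cq^le^{-\tau z}$. Thus
$$|f_\lambda S_\lambda b|(z)\le Cq^le^{-\tau z}\int_0^zx^{-3/2}e^{-1/(2x)}dx\le Cq^le^{-\tau z-1/(2z)}.$$
The point mass in $\eta$ gives $f_\lambda(z)\ge cz^{-3/2}e^{-\theta^2z/2-1/(2z)}$. Since $2\tau>\theta^2/2$, it follows that $\|S_\lambda b\|\le Cq^l$.

*Step 4: admissibility.* Multiply $d\xi/d\eta$ by $1(\beta\le\alpha^{-1/4})$, and subtract its mean under $\eta$. The resulting function is bounded by $C\alpha^{1/2}$, so the modified direction satisfies $\eta\pm\xi\in H$ for large $l$.

The change in the score is the conditional expectation, given $Z$, of the change in $d\xi/d\eta$. Because $\eta$ has an exponential tail, its norm is at most $C\exp(-c\alpha^{-1/4})=o(q^l)$. We have obtained admissible pairs with $v\to0$ and $\|S_\lambda b\|\le Cv^{1/(h+2\varepsilon)}$. Hence $\rho_0\ge1/(h+2\varepsilon)$. Letting $\varepsilon\downarrow0$, $\gamma\downarrow\kappa-\theta_0$ and $a\uparrow\theta_0/\sqrt2$ gives $\rho_0\ge1/h_0$. ■
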